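# The Adwords Problem: How Many Permutations Does a $1-\epsilon$ Ratio Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Devanur and Hayes showed that a uniformly random arrival order allows a competitive ratio of $1-\epsilon$ for the adwords problem, if the optimum is large compared with the bids. We determine how few arrival orders can replace the uniform distribution.

Suppose there are $m$ queries, and the optimal revenue per bidder is at least $L$ times the largest bid. For small $\epsilon$, with $L\ge\epsilon^{-2}$ and $m/L$ above an absolute constant, we prove that a ratio of $1-\epsilon$ requires $\Omega(\epsilon^{-2}\log(m/L))$ orders. This holds however the orders are designed, even with two bidders, 0/1 bids, and an algorithm that is told which order was drawn. When $L=\Omega(\epsilon^{-3})$, a standard pacing algorithm matches the bound up to a constant factor. The lower bound also applies to the multiple-choice secretary problem.

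**Keywords:** Adwords, Online Matching, Lower Bounds, Arrival Order, Pseudorandomness

## 1. INTRODUCTION

In the adwords problem, a search engine assigns queries to advertisers with limited budgets. With small bids and an adversarial arrival order, the best competitive ratio is $1-1/e$ [10]. Devanur and Hayes [4] obtained $1-\epsilon$ for a uniformly random order, and concluded that the worst case owes its difficulty to the order of the bids.

Their hypothesis cannot be dropped, but it is very strong: all $m!$ orders must be equally likely. We ask how far it can be weakened, in the following model.

> A distribution $\Pi$ over the orders of $m$ labeled queries is announced. Knowing $\Pi$ and the algorithm, an adversary chooses $n$ bidders, budgets $B_i>0$, and a bid $u_{ij}\ge0$ for each bidder $i$ and query $j$. The queries then arrive in an order $\pi$ drawn from $\Pi$.
>
> The algorithm knows $m$ and the budgets. It sees the bids on a query when the query arrives, and must assign or discard it immediately. Bidder $i$ pays the smaller of $B_i$ and the sum of its winning bids.

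Let OPT be the offline optimum, ALG the algorithm's revenue, and $b_{\max}$ the largest bid. We call an input *$L$-large* if
$$\mathrm{OPT}/b_{\max}\ \ge\ nL .$$
An algorithm is $\rho$-competitive on a class of inputs if $\mathbf E[\mathrm{ALG}]\ge\rho\,\mathrm{OPT}$ for every input in the class.

The theorem of [4] gives $\rho=1-\epsilon$ when $\Pi$ is uniform and $L=\Omega(n\epsilon^{-3}\log(\lambda/\epsilon))$. Here $\lambda$ bounds the ratio of two nonzero bids on the same query.

### 1.1 Our Results and Techniques

Our main result is a lower bound for every distribution and every algorithm.

**THEOREM 1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $L,m,n$ be integers with*
$$L\ge\epsilon^{-2},\qquad m\ge1500L,\qquad 2\le n\le m/(5L).$$
*Suppose $\Pi$ puts at least half of its mass on a set of at most*
$$c\,\epsilon^{-2}\ln(m/L)$$
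*orders. Then no randomized online algorithm is $(1-\epsilon)$-competitive on $L$-large inputs with $n$ bidders. This holds even if all bids are 0 or 1, all budgets are equal, and the algorithm is told $\pi$ in advance.*

The hard inputs have $\lambda=1$, and $L$ may be as large as we like. So they can be made to satisfy the hypothesis of [4] on the optimum.

The bound is attained by the algorithm PACE of Section 5, which does not need to know $\Pi$ or $\pi$.

**THEOREM 2.** *Let $0<\epsilon\le1$, $m\ge L\ge\epsilon^{-3}$ and $K\ge\epsilon^{-2}\ln(em/L)$. Draw $K$ independent uniformly random orders, and let $\Pi$ be uniform on this list. With probability at least $1-e^{-L}$ over the list, PACE$(\epsilon)$ is $(1-84\epsilon)$-competitive under $\Pi$ on all $L$-large inputs, with any number of bidders.*

For $\epsilon\le\epsilon_0$, $L\ge(84/\epsilon)^3$ and $m\ge1500L$, the two theorems have the following consequences.

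- The least number of orders that permits a ratio of $1-\epsilon$ is $\Theta(\epsilon^{-2}\log(m/L))$.
- If the order is generated from a string of fair bits, the least sufficient length is
$$\log_2\log_2(m/L)+2\log_2(1/\epsilon)\pm O(1).$$
- If $m=5nL$, the $L$-large inputs with $n$ bidders are those with $\mathrm{OPT}\ge mb_{\max}/5$. For these the answer is $\Theta(\epsilon^{-2}\log n)$ orders, however long the stream is.

In the *$k$-secretary problem*, an algorithm accepts at most $k$ of $m$ values online and tries to maximize their sum. The same construction gives the following.

**THEOREM 3.** *Let $0<\epsilon\le\epsilon_0$, $k\ge\epsilon^{-2}$ and $m\ge1500k$. If $\Pi$ puts at least half of its mass on at most $c\,\epsilon^{-2}\ln(m/k)$ orders, then no $k$-secretary algorithm is $(1-\epsilon)$-competitive. This holds even if the algorithm is told $\pi$ and all values lie in $\{0,\frac12,1\}$.*

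A natural plan for the lower bound is to find a set of queries that most of the orders spread unevenly over time. This is not enough, because an algorithm that knows the orders can correct any imbalance that it can predict. We need a single random input whose future demand is unpredictable in all of the given orders at once, although the orders may overlap in arbitrary ways. We build it in three steps.

- We reduce the problem to finding a random coloring of the queries in which the size of each color class stays uncertain after any one of the given prefixes is revealed.
- We draw the coloring probabilities from a log-concave distribution built on the linear span of the prefixes. For each order, this space contains a direction that changes the future and fixes the past. Integrating along it shows that the future imbalance has conditional mean zero.
- We integrate in the radial direction to show that the imbalance is large. The orders enter this step only through the dimension of the span.

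We have not tried to optimize the constants.

### 1.2 Other Related Work

The closest work is that of Kesselheim, Kleinberg and Niazadeh [8], who initiated the study of secretary problems under non-uniform orders. They showed that entropy $\Theta(\log\log m)$ is necessary and sufficient for a constant probability of choosing the best item. They also used short random lists of orders, and proposed online packing as a direction for further work.

Hajiaghayi, Kowalski, Krysta and Olkowski [7] proved an $\Omega(\log\log m)$ entropy bound for the $k$-secretary problem when $k\le\log^a m$ with $a<1$. They also proved a bound that grows with $1/\epsilon$, for single-threshold algorithms only. A distribution of entropy $H$ puts at least half of its mass on at most $2^{2H}$ orders. Hence Theorem 3, throughout its range of $k$, gives
$$H\ge\log_2(1/\epsilon)+\tfrac12\log_2\log_2(m/k)-O(1)$$
for all algorithms.

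For online matching, Peng and Tang [11] showed that one independent random bit per arrival suffices to beat $1-1/e$. We know of no earlier tight bound on the number of orders needed to approach ratio 1.

Our bit count has the same form as the optimal seed length of an extractor with entropy deficiency $\log(m/L)$. The lower bound for extractors is due to Radhakrishnan and Ta-Shma [12]. It yields a biased set, which, as explained above, does not by itself defeat an online algorithm. We do not use it.

Under the uniform distribution, later work reduced the $\epsilon^{-3}$ of [4] to $\epsilon^{-2}$, with hypotheses stated in terms of the budgets [9, 6, 1]. Our hard input places a thin layer of flexible queries at the scale of the uncertainty in demand, as in the multi-secretary lower bound of Arlotto and Gurvich [2]. Our distribution is a conjugate prior in the sense of Diaconis and Ylvisaker [5], and the integration by parts identities for such priors are standard.

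PACE is dual gradient descent, as studied by Balseiro, Lu and Mirrokni [3]; see also [1, 6]. Its basic regret inequality and the idea of analyzing it in blocks are known. What we add is the bound on the number of orders that it needs.

## 2. HARD INPUTS

Fix $\gamma=1/500$ throughout. We first state the property that we need from a coloring.

**DEFINITION 4.** *Let $|I|=Nb$, and let $\mathcal P$ be a family of subsets of $I$. For a random coloring $\chi:I\to\{1,\dots,N\}$, let $A_i=|\chi^{-1}(i)|$. We call $\chi$ $\eta$-elusive for $\mathcal P$ if, for every color $i$,*

*(a) $\mathbf E|A_i-b|\le2\eta b$, and*

*(b) for every $P\in\mathcal P$,*
$$\mathbf E\Big[\min\big\{\mathbf{Pr}(A_i\ge b\mid\chi|_P),\ \mathbf{Pr}(A_i\le b-\gamma\eta b\mid\chi|_P)\big\}\Big]\ \ge\ 4\gamma^2 .$$

Now take $\epsilon,L,m,n,\Pi$ as in Theorem 1, with $\epsilon_0=\gamma^{11}/12$ and $c=\gamma^{14}/20000$. Let $\mathcal K$ be a set of $K\le c\epsilon^{-2}\ln(m/L)$ orders with total probability at least $1/2$. Put
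$$\eta=\frac{24\epsilon}{\gamma^7},\quad b=3L,\quad N=\Big\lfloor\frac m{3b}\Big\rfloor,\quad r=\Big\lfloor\frac n2\Big\rfloor,\quad g=\lfloor\gamma\eta b\rfloor,\quad h=\lfloor\gamma^2Nb\rfloor .$$
The hypotheses give
$$\eta\le2\gamma^4,\qquad \gamma\eta\sqrt b\ge1,\qquad r\le N,\qquad \frac m6\le Nb\le\frac m3, \tag{1}$$
and also
$$g\ge\frac{\gamma\eta b}2,\qquad h\ge\frac{\gamma^2m}{12},\qquad \frac N2\ge\frac m{36L}\ge\sqrt{m/L}. \tag{2}$$

Call the first $h$ queries of an order *early*. Let $w_j$ be the probability that $\pi\in\mathcal K$ and query $j$ is early in $\pi$. Then $\sum_jw_j\ge h/2$. Let $J$ consist of the $rg$ queries with the largest $w_j$, so that
$$\sum_{j\in J}w_j\ \ge\ \frac{rg\,h}{2m}\ \ge\ \frac{\gamma^2rg}{24}. \tag{3}$$

Split $J$ into sets $J_1,\dots,J_r$ of size $g$. Since $|J|\le m/3$, we can choose disjoint sets $I,I'$ of size $Nb$ outside $J$. Let $\mathcal P$ be the family of early parts of $I$ under the orders in $\mathcal K$, and define $\mathcal P'$ in the same way for $I'$.

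Given independent random colorings $\chi$ of $I$ and $\chi'$ of $I'$, the input is as follows. There are $r$ pairs of bidders $(i,i')$, and one more bidder if $n$ is odd. Every budget is $b$. For $i=1,\dots,r$:

- bidder $i$ bids 1 on the queries of $I$ that have color $i$;
- bidder $i'$ bids 1 on the queries of $I'$ that have color $i$;
- both bid 1 on the queries of $J_i$.

All other bids are 0. The input is independent of $\pi$.

## 3. COMPETITIVE ANALYSIS

The proof of Theorem 1 has two parts:

- Elusive colorings force every algorithm to lose revenue (Lemma 5).
- Elusive colorings exist when there are few orders (Lemma 6).

The loss comes from the early queries of $J_i$. The algorithm has to assign them before it knows which member of the pair will have budget to spare.

**LEMMA 5.** *Suppose $\chi$ and $\chi'$ are $\eta$-elusive for $\mathcal P$ and $\mathcal P'$, respectively. Let $\mathcal L$ be the event that the input is $L$-large. Then every online algorithm, even one that is told $\pi$, satisfies*
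$$\mathbf E\big[(\mathrm{OPT}-\mathrm{ALG})\mathbf 1_{\mathcal L}\big]\ \ge\ 4\epsilon rb .$$

**Proof:** Fix $\pi\in\mathcal K$ and the algorithm's coins. Let $e_i$ be the number of early queries in $J_i$. Suppose the algorithm gives $x_i$ of them to $i$ and $x_i'$ of them to $i'$. These numbers are functions of the colors of the early queries, and $x_i+x_i'\le e_i$.

Let $A_i$ and $A_i'$ be the sizes of color class $i$ in $I$ and $I'$. Consider the disjoint events
$$\mathcal E_i=\{A_i\ge b,\ A_i'\le b-g\},\qquad \mathcal E_i'=\{A_i'\ge b,\ A_i\le b-g\}.$$
On $\mathcal E_i$, the optimum collects $b+A_i'+g$ from the pair. The algorithm collects at most $b+A_i'+g-(e_i-x_i')$. The event $\mathcal E_i'$ is symmetric. Different pairs bid on disjoint sets of queries, so
$$\mathrm{OPT}-\mathrm{ALG}\ \ge\ \Delta:=\sum_i\big((e_i-x_i')\mathbf 1_{\mathcal E_i}+(e_i-x_i)\mathbf 1_{\mathcal E_i'}\big).$$
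Note that $0\le\Delta\le\sum_ie_i$.

Let $p_i$ and $p_i'$ be the minima in Definition 4(b), for the early parts of $I$ and $I'$. The two colorings are independent. So, given the early colors, each of $\mathcal E_i$ and $\mathcal E_i'$ has probability at least $p_ip_i'$, and moreover $\mathbf E[p_ip_i']\ge16\gamma^4$. Since $(e_i-x_i')+(e_i-x_i)\ge e_i$, we get
$$\mathbf E\Delta\ \ge\ 16\gamma^4\sum_ie_i .$$

We next remove the inputs that are not large. We have
$$\mathrm{OPT}\ \ge\ 2rb-\sum_{i\le r}\big(|A_i-b|+|A_i'-b|\big).$$
By Definition 4(a) and Markov's inequality, $\mathrm{OPT}\ge rb\ge nL$ with probability at least $1-4\eta$. Using (1),
$$\mathbf E[\Delta\mathbf 1_{\mathcal L}]\ \ge\ (16\gamma^4-4\eta)\sum_ie_i\ \ge\ 8\gamma^4\sum_ie_i. \tag{4}$$

Finally, average over the coins and over $\pi$. Orders outside $\mathcal K$ contribute a nonnegative amount. By (2) and (3), the expectation in the lemma is at least
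$$8\gamma^4\cdot\frac{\gamma^2rg}{24}\ \ge\ \frac{\gamma^7\eta\, rb}6\ =\ 4\epsilon rb.\qquad\square$$

We prove the next lemma in Section 4.

**LEMMA 6.** *Let $|I|=Nb$ with $N\ge4$, and let $0<\eta\le1$ satisfy $\gamma\eta\sqrt b\ge1$. Let $\mathcal P$ be a nonempty family of subsets of $I$, each of size at most $\gamma^2|I|$. Let $d$ be the dimension of the real span of $\mathbf 1_I$ and the vectors $\mathbf 1_P$ for $P\in\mathcal P$. If*
$$8\eta^2d\le\ln(N/2),$$
*then there is a random coloring of $I$ that is $\eta$-elusive for $\mathcal P$.*

**Proof of Theorem 1:** Every set in $\mathcal P$ or $\mathcal P'$ has size at most $h\le\gamma^2Nb$. In both cases $d\le K+1\le2K$. By the choice of $c$ and by (2),
$$8\eta^2d\ \le\ 16\cdot576\,\gamma^{-14}c\,\ln(m/L)\ \le\ \tfrac12\ln(m/L)\ \le\ \ln(N/2).$$
So Lemma 6 supplies both colorings.

We always have $\mathrm{OPT}\le2rb$. An algorithm that is $(1-\epsilon)$-competitive on $L$-large inputs would therefore satisfy $\mathbf E[(\mathrm{OPT}-\mathrm{ALG})\mathbf 1_{\mathcal L}]\le2\epsilon rb$. This contradicts Lemma 5. $\square$

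The proof uses $K$ only as a bound on a dimension. So Theorem 1 also holds for any set of orders, however numerous, whose early sets have indicator vectors of rank at most $c\epsilon^{-2}\ln(m/L)$.

**Proof of Theorem 3:** Repeat Section 2 with $b=L=k$ and $r=1$. Inequalities (1)–(3) still hold, and Lemma 6 supplies $\chi$ as above. Give value 1 to the items of $I$ with color 1, value $1/2$ to the items of $J$, and value 0 to all other items.

Fix $\pi\in\mathcal K$ and the algorithm's coins. Suppose the algorithm accepts $x$ of the $e_1$ early items of $J$. If $A_1\ge k$, it loses at least $x/2$. If $A_1\le k-g$, it loses at least $(e_1-x)/2$. By Definition 4(b), its expected loss is at least $2\gamma^2e_1\ge8\gamma^4e_1$.

Averaging as after (4) gives an expected loss of at least $4\epsilon k$, whereas $\mathrm{OPT}\le k$. $\square$

## 4. HIDING THE FUTURE

We now prove Lemma 6. Coloring the queries uniformly and independently would make $A_i$ fluctuate by only about $\sqrt b$. We need fluctuations of order $\eta b$, however large $b$ is. We therefore make the coloring probabilities themselves random.

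### 4.1 A prior on the probabilities

Let $V\subseteq\mathbf R^I$ be the span in Lemma 6, and let
$$\Omega=\Big\{\theta=(\theta_1,\dots,\theta_N)\in V^N:\ \sum_i\theta_i=0\Big\}.$$
This space has dimension $(N-1)d$. For $\theta\in\Omega$, define
$$a_{ij}=\frac{e^{\theta_{ij}}}{\sum_{l}e^{\theta_{lj}}},\qquad \Phi(\theta)=\sum_{j\in I}\ln\sum_{l}e^{\theta_{lj}} .$$
Put $\tau=\eta^2b$, and draw $\theta\in\Omega$ with density proportional to $e^{-\Phi(\theta)/\tau}$. Given $\theta$, color the queries independently, giving query $j$ color $i$ with probability $a_{ij}$.

Since $\sum_l\theta_{lj}=0$, the $j$th term of $\Phi$ is at least $\max_l|\theta_{lj}|/N$. Thus $\Phi$ grows at least linearly, and the density is well defined and has exponential tails. Integration by parts along a direction $z\in\Omega$ gives
$$\mathbf E[f\,\partial_z\Phi]=\tau\,\mathbf E[\partial_zf] \tag{5}$$
whenever $f$ is smooth and both $f$ and $\partial_zf$ grow at most polynomially.

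Fix a color $i$. For $T\subseteq I$, define
$$Z(T)=\sum_{j\in T}\Big(a_{ij}-\frac1N\Big),\qquad v(T)=\sum_{j\in T}a_{ij}(1-a_{ij}).$$

**LEMMA 7.** *Under the hypotheses of Lemma 6, let $\mathbf 1_T\in V$ and $X=Z(T)/(\eta b)$. Then:*

*(a) $X$ has conditional mean zero given all the $a_{lj}$ with $j\notin T$.*

*(b) $\mathbf EX^2\le|T|/|I|$ and $\mathbf EX^4\le18$.*

*(c) If $|T|\ge\frac34|I|$, then $\mathbf EX^2\ge\frac14$.*

**Proof:** We may assume that $T$ is nonempty. Define $z\in\Omega$ by $z_l=(\mathbf 1[l=i]-1/N)\mathbf 1_T$. Differentiation gives
$$\partial_z\Phi=Z(T),\qquad \partial_zZ(T)=v(T).$$
We abbreviate these two quantities to $Z$ and $v$.

(a) Along any line parallel to $z$, the numbers $a_{lj}$ with $j\notin T$ are constant. The integral of $Ze^{-\Phi/\tau}=-\tau\,\partial_ze^{-\Phi/\tau}$ over such a line is zero. Fubini's theorem gives the claim. In particular,
$$\mathbf E\sum_{j\in T}a_{ij}=|T|/N. \tag{6}$$

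(b) Take $f=Z$ in (5). Together with (6), this gives
$$\mathbf EZ^2=\tau\,\mathbf Ev\ \le\ \tau|T|/N=\eta^2b^2\,|T|/|I|. \tag{7}$$
Since $0\le v\le Z+|T|/N$ and $\mathbf EZ=0$, we have $\mathbf Ev^2\le\mathbf EZ^2+b^2\le2b^2$. Now take $f=Z^3$ in (5) and apply Cauchy–Schwarz:
$$\mathbf EZ^4=3\tau\,\mathbf E[Z^2v]\ \le\ 3\tau\sqrt{2b^2\,\mathbf EZ^4}.$$
Hence $\mathbf EZ^4\le18\tau^2b^2=18\eta^4b^4$.

(c) By the first equality in (7), it suffices to show that $\mathbf Ev\ge b/4$. The danger is that most of the mass in (6) comes from probabilities close to 1, which contribute little to $v$.

Choose an orthonormal basis of $\Omega$. Apply (5) along each basis vector, with $f$ the corresponding coordinate, and add the results. This gives
$$\mathbf E\sum_{l,j}a_{lj}\theta_{lj}=\tau(N-1)d .$$
For each $j$ we have $\sum_l\theta_{lj}=0$ and $\sum_l(a_{lj}-1/N)=0$. Also, $\theta_{lj}-\ln(Na_{lj})$ does not depend on $l$. Therefore
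$$\sum_{l}a_{lj}\theta_{lj}=\sum_l\Big(a_{lj}-\frac1N\Big)\theta_{lj}=\sum_l\Big(a_{lj}-\frac1N\Big)\ln(Na_{lj}).$$
The distribution of $\theta$ is invariant under permutations of the colors, so
$$\mathbf E\sum_{j\in I}\Big(a_{ij}-\frac1N\Big)\ln(Na_{ij})\ \le\ \tau d .$$

Every term of this sum is nonnegative. Since $N\ge4$, a term with $a_{ij}>1/2$ is at least $\frac12a_{ij}\ln(N/2)$. Consequently
$$\mathbf E\sum_{j\in I}a_{ij}\mathbf 1[a_{ij}>1/2]\ \le\ \frac{2\eta^2bd}{\ln(N/2)}\ \le\ \frac b4 .$$
By (6), the terms with $j\in T$ and $a_{ij}\le1/2$ thus have expected total mass at least $3b/4-b/4=b/2$. Each contributes at least $a_{ij}/2$ to $v$. So $\mathbf Ev\ge b/4$. $\square$

### 4.2 From moments to two-sided uncertainty

**Proof of Lemma 6:** Fix a color $i$ and a set $P\in\mathcal P$, and let $T=I\setminus P$. Both $\mathbf 1_P$ and $\mathbf 1_T$ lie in $V$. Write
$$Y:=\frac{A_i-b}{\eta b}=X+W,\qquad X=\frac{Z(T)}{\eta b},\qquad W=\frac{Z(P)}{\eta b}+\frac{A_i-\sum_{j\in I}a_{ij}}{\eta b}.$$

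By Lemma 7(b), the first term of $W$ has $L^2$ norm at most $\gamma$. The colors are independent given $\theta$, so (6) gives $\mathbf E(A_i-\sum_ja_{ij})^2\le b$. The second term of $W$ therefore has norm at most $1/(\eta\sqrt b)\le\gamma$. Hence $\|W\|_2\le2\gamma$ and $\|Y\|_2\le2$. This proves part (a) of Definition 4.

For part (b), Hölder's inequality and Lemma 7 give
$$\mathbf E|X|\ \ge\ \frac{(\mathbf EX^2)^{3/2}}{(\mathbf EX^4)^{1/2}}\ \ge\ \frac1{8\sqrt{18}}\ >\ 14\gamma .$$

Let $\mathcal F$ be the $\sigma$-field generated by $\chi|_P$. The law of $\chi|_P$ given $\theta$ depends only on the $a_{lj}$ with $j\in P$. So Lemma 7(a) implies $\mathbf E[X\mid\mathcal F]=0$. The positive and negative parts of $X$ thus have a common conditional mean $D$, and $\mathbf ED\ge7\gamma$.

Put $U=\mathbf E[\,|W|\mid\mathcal F]$ and $S=\mathbf E[Y^2\mid\mathcal F]$. For either choice of sign, conditional Cauchy–Schwarz gives
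$$D-U\ \le\ \mathbf E[(\pm Y)_+\mid\mathcal F]\ \le\ \gamma+\sqrt{S\cdot\mathbf{Pr}(\pm Y\ge\gamma\mid\mathcal F)} .$$
Let $p$ be the smaller of the two conditional probabilities. Then $D-U-\gamma\le\sqrt{Sp}$. Taking expectations,
$$4\gamma\ \le\ \mathbf E\sqrt{Sp}\ \le\ \sqrt{\mathbf ES\cdot\mathbf Ep}\ \le\ 2\sqrt{\mathbf Ep}.$$
So $\mathbf Ep\ge4\gamma^2$. Finally, $Y\ge\gamma$ implies $A_i\ge b$, and $Y\le-\gamma$ means $A_i\le b-\gamma\eta b$. This proves part (b). $\square$

## 5. ALGORITHM

We now prove Theorem 2. As in [4], the algorithm discounts the bids of bidder $i$ by a factor $1-\alpha_i$. It adjusts $\alpha_i$ after every query, according to whether the bidder is spending faster or slower than its budget allows.

**Algorithm 5.1:** PACE($\epsilon$)

> Set $\alpha_i\leftarrow0$ for all $i$.
>
> **for** $t\leftarrow1$ **to** $m$:
>
> 1. Give the current query $j$ to a bidder maximizing $u_{ij}(1-\alpha_i)$ if this maximum is positive. Otherwise discard it.
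> 2. Let $s_{it}=u_{ij}$ for the winner, and $s_{it}=0$ for every other bidder.
> 3. For all $i$, set $\alpha_i\leftarrow\max\{0,\ \alpha_i+(s_{it}-B_i/m)/(\epsilon B_i)\}$.

The algorithm is unaffected by a common rescaling of bids and budgets, so we take $b_{\max}=1$.

Cut the positions $1,\dots,m$ into at most $\lceil1/\epsilon\rceil$ consecutive windows, each of length at most $\lceil\epsilon m\rceil$. Let $\pi(t)$ be the query in position $t$. For $o\in\mathbf R^m$ with average entry $\bar o$, define the seminorm
$$\mathrm{disc}_\pi(o)=\sum_{\text{windows }Q}\ \max_{t\in Q}\Big|\sum_{t'\in Q,\ t'\le t}(o_{\pi(t')}-\bar o)\Big| .$$

Fix an optimal allocation. Let $o_{ij}\in[0,u_{ij}]$ be the revenue that it collects from bidder $i$ on query $j$, so that $\sum_jo_{ij}\le B_i$. Only the $n$ vectors $o_i$ need to be spread evenly over time. In particular, we need no union bound over weight vectors.

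**LEMMA 8.** *For every order $\pi$,*
$$(1+\epsilon)\mathrm{ALG}\ \ge\ \mathrm{OPT}-\frac{3n}\epsilon-4\sum_i\mathrm{disc}_\pi(o_i).$$

**Proof:** Let $\alpha_{it}$ be the value of $\alpha_i$ before step $t$. Put $\hat\alpha_{it}=\min\{1,\alpha_{it}\}$ and $S_i=\sum_ts_{it}$.

The value $\alpha_i$ can increase only when it is below 1, and then by at most $1/(\epsilon B_i)$. Its final value is at least $(S_i-B_i)/(\epsilon B_i)$. Hence $S_i\le(1+\epsilon)B_i+1$, and so
$$\sum_iS_i\ \le\ (1+\epsilon)\mathrm{ALG}+n. \tag{8}$$

We claim that, for each $i$,
$$\sum_t\alpha_{it}s_{it}\ \ge\ \frac{B_i}m\sum_t\hat\alpha_{it}-\frac2\epsilon. \tag{9}$$
If $B_i<1$, the right side is negative. If $B_i>m$, then $\alpha_i$ is always zero. In the remaining case, let $\delta_t=(s_{it}-B_i/m)/(\epsilon B_i)$. Summing the inequalities $\alpha_{i,t+1}^2\le(\alpha_{it}+\delta_t)^2$ gives
$$\sum_t\alpha_{it}\Big(s_{it}-\frac{B_i}m\Big)\ \ge\ -\frac{\epsilon B_i}2\sum_t\delta_t^2\ \ge\ -\frac{S_i+B_i^2/m}{2\epsilon B_i}\ \ge\ -\frac2\epsilon,$$
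where the last step uses $S_i\le3B_i$ and $B_i\le m$. This proves (9).

The optimum gives each query to at most one bidder. The assignment rule therefore ensures that
$$\sum_is_{it}(1-\alpha_{it})\ \ge\ \sum_io_{i\pi(t)}(1-\hat\alpha_{it}).$$
Sum over $t$, and use (9) and $\bar o_i\le B_i/m$:
$$\sum_iS_i\ \ge\ \mathrm{OPT}-\frac{2n}\epsilon-\sum_i\sum_t\hat\alpha_{it}\,(o_{i\pi(t)}-\bar o_i). \tag{10}$$

The sequence $\hat\alpha_{it}$ lies in $[0,1]$ and drops by at most $1/(\epsilon m)$ per step. Within one window its total decrease is at most 1, so its total variation there is at most 3. Summation by parts in each window bounds the inner sum in (10) by $4\,\mathrm{disc}_\pi(o_i)$. Combining this with (8) proves the lemma. $\square$

**LEMMA 9.** *Under the hypotheses of Theorem 2, with probability at least $1-e^{-L}$ the list $\pi_1,\dots,\pi_K$ satisfies*
$$\frac1K\sum_{k=1}^K\mathrm{disc}_{\pi_k}(o)\ \le\ 10\epsilon\,(\|o\|_1+L)\qquad\text{for all }o\in[0,1]^m .$$

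**Proof:** We have $o=\int_0^1\mathbf 1[o>y]\,dy$, and $\mathrm{disc}_\pi$ is a seminorm. So it suffices to consider the indicator $o$ of a set of size $s\ge1$. Put $s'=s+L$.

Under a uniformly random order, $(o_{\pi(t)})_t$ is distributed as a sequence of independent Bernoulli$(s/m)$ variables conditioned to have sum $s$. This condition has probability at least $1/(4s)$. Indeed, $s$ is a most likely value of the sum, and the sum is below $2s$ with probability at least $1/2$.

Before conditioning, let $M_1,\dots,M_\ell$ be the centered partial sums in a window of length $\ell$. Then $\mathbf Ee^{\pm\epsilon M_\ell}\le e^{\epsilon^2s\ell/m}$. Doob's $L^2$ inequality, applied to the submartingales $e^{\pm\epsilon M_t/2}$, gives
$$\mathbf E\,e^{\epsilon\max_t|M_t|}\ \le\ 8e^{\epsilon^2s\ell/m}.$$
The windows are independent before conditioning, and there are at most $2/\epsilon$ of them. Hence
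$$\mathbf E\,e^{\epsilon\,\mathrm{disc}_\pi(o)}\ \le\ 4s\cdot8^{2/\epsilon}e^{\epsilon^2s}\ \le\ e^{8\epsilon^2s'} .$$
The last step uses $s'\ge\epsilon^{-3}$, which gives $1/\epsilon\le\epsilon^2s'$ and $\ln(4s)\le2(s')^{1/3}\le2\epsilon^2s'$.

By Markov's inequality, the average over the list exceeds $10\epsilon s'$ with probability at most
$$e^{-2K\epsilon^2s'}\ \le\ (em/L)^{-2s'}.$$
Since $\binom ms(L/m)^s\le(1+L/m)^m\le e^L$, there are at most $(em/L)^{s'}$ sets of size $s$. The total failure probability is therefore at most $\sum_{s\ge1}e^{-(s+L)}\le e^{-L}$. $\square$

**Proof of Theorem 2:** Take a list satisfying Lemma 9, and average Lemma 8 over it. For an $L$-large input, $nL\le\mathrm{OPT}$ and $n/\epsilon\le\epsilon\,\mathrm{OPT}$. Thus
$$(1+\epsilon)\,\mathbf E[\mathrm{ALG}]\ \ge\ \mathrm{OPT}-\frac{3n}\epsilon-40\epsilon(\mathrm{OPT}+nL)\ \ge\ (1-83\epsilon)\,\mathrm{OPT}.$$
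Since $\mathrm{ALG}\le\mathrm{OPT}$, this gives $\mathbf E[\mathrm{ALG}]\ge(1-84\epsilon)\mathrm{OPT}$. $\square$

## 6. CONCLUSION AND OPEN PROBLEMS

For small $\epsilon$, $L\ge(84/\epsilon)^3$ and $m\ge1500L$, the $m!$ orders of the random permutation model can be replaced by $\Theta(\epsilon^{-2}\log(m/L))$ orders, and by no fewer. Several questions remain.

- Our lower bound holds for $L\ge\epsilon^{-2}$, but our algorithm needs $L=\Omega(\epsilon^{-3})$. Does the same number of orders suffice in between?
- How many orders are needed by an algorithm that, like the one in [4], learns its weights once and then keeps them fixed?
- Our list of orders is random. Can a list of optimal size be constructed deterministically in polynomial time?
- What is the leading constant in the number of orders?
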